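\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\OU}{\mathsf{T}}
\newcommand{\PFA}{P_{\mathsf{FA}}}
\newcommand{\PMD}{P_{\mathsf{MD}}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{The Memory Cost of Signal Detection with Unknown Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver searching for a weak signal of unknown center frequency and bandwidth can rarely store all that it observes. This paper determines, up to absolute constants, how long it must listen if it keeps $M$ bits between samples and is otherwise unrestricted. Suppose that, for each $j$, it must detect in unit white Gaussian noise every stationary Gaussian signal with power at least $\rho_j$ in some band of relative width $2^{-j}$. For nonincreasing $\rho_j$, the optimal number of samples is of order
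\[
\max_j \frac{(j+1)2^{-j}}{\rho_j^{2}}+\frac1M\sum_j\frac1{\rho_j^{2}},
\]
where $j$ runs up to an octave at which the in-band signal-to-noise ratio (SNR) is of order one. The lower bound holds for all $M$. A swept periodogram with successive elimination attains it once $M$ exceeds a polylogarithmic overhead. The first term is statistical. The second is a Kraft-type inequality, by which the bandwidth octaves share a single budget of memory times sensing time. It follows that an unknown bandwidth can cost a factor of order $\log\log(1/\mathrm{SNR})$, and never more. We also show that an unknown carrier forces order $1/(M\,\mathrm{SNR}^2)$ samples even when the waveform is known exactly. The lower bounds use no hardness assumption.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{pectrum} sharing and interference monitoring require a receiver to detect transmissions whose position and width in frequency have not been announced \cite{yucek}. Rasteh and Rangan \cite{rr} studied how to do this with limited computational resources. Given a vector of per-bin power measurements, they approximate the generalized likelihood ratio test over all intervals by a linear-time dyadic search.

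That search begins after the measurements have been formed and stored. For a weak narrowband signal, forming them is itself expensive, since it calls for a long Fourier transform and an accumulator for every bin. A smaller receiver can shorten the transform or sweep the spectrum in pieces, and both choices lengthen the observation. It is natural to ask whether some other algorithm, perhaps a compressive or learned one, avoids this loss.

The classical scaling laws do not answer the question. As recalled in \cite{rr}, energy detection needs on the order of $1/\mathrm{SNR}^2$ samples and matched filtering on the order of $1/\mathrm{SNR}$ \cite{urkowitz,cabric}. These laws describe particular receivers. In this paper we find the law for the best receiver with a given amount of memory. The receiver reads the time samples once, may perform any computation on each, and carries $M$ bits from one sample to the next.

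The paper makes four contributions.
\begin{itemize}
\item \emph{Optimal sensing time}: Theorem~\ref{thm:main} gives, up to absolute constants, the number of samples needed to meet any monotone set of sensitivity targets across bandwidths. The signals are stationary processes and need not be aligned with any bins or frames.
\item \emph{Price of an unknown bandwidth}: Theorem~\ref{thm:single} gives the law for a single bandwidth. Not knowing the bandwidth costs only a constant factor with unlimited memory. With limited memory, the worst-case factor has exact order $\log\log(1/\mathrm{SNR})$ (Corollary~\ref{cor:price}).
\item \emph{A limit for general waveforms}: If the carrier is unknown, $M$ bits improve on the $1/\mathrm{SNR}^2$ law by at most a factor of order $M$, whatever pilots or other features the signal has (Theorem~\ref{thm:any}).
\item \emph{An order-optimal detector}: A pipelined sweep attains the bounds of Theorems~\ref{thm:main} and~\ref{thm:single}. It allows any spectral shape inside the band and any additional Gaussian signals outside it.
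\end{itemize}

\subsection*{Related Works}

Fast multiscale searches for an unknown interval or rectangle were developed in \cite{adh,walther}. The search of \cite{rr} has been extended to several signals in \cite{kim}. These works count operations on stored data and give no lower bounds on memory.

Hypothesis testing with finite memory goes back to Hellman and Cover \cite{hc}; an early application to signal detection is \cite{baxa}, and \cite{bos} is a survey. The results closest to ours are the memory--sample tradeoffs for sparse means by Shamir \cite{shamir} and Braverman \emph{et al.} \cite{bgmnw}, and for correlations by Dagan and Shamir \cite{ds}. Recent work treats further planted and high-dimensional models \cite{ghps,mst}. A blockwise discrete Fourier transform (DFT) turns a tone on the DFT grid into a sparse mean. For that signal, the approach of \cite{bgmnw} already gives the order $1/(M\,\mathrm{SNR}^2)$ up to logarithmic factors.

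These tradeoffs concern samples that are independent given the hidden parameter, whereas a bandlimited process has slowly decaying correlations. Their Gaussian versions also leave gaps that are at least logarithmic. The whole dependence of our memory term on the bandwidth lies inside such a gap.

Several of our tools have precedents. Lemma~\ref{lem:chain} is a variant of Jayram's subadditivity inequality \cite{jayram}, used in the manner of \cite{bgmnw}. Charging a memory state separately for data of different ages comes from the coin problem of Braverman, Garg and Woodruff \cite{bgw}; see also \cite{bglwwz}. The detector combines Bartlett's periodogram \cite{bartlett} with sequential thresholding \cite{mn}. The main new ingredients are an inequality for modulated functions of a stream (Lemma~\ref{lem:retain}), which avoids truncating likelihood ratios, and an exact decoupling of a bandlimited process in noise (Lemma~\ref{lem:decouple}).

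\section{Problem Formulation}

Write $e(a)=e^{2\pi \mathrm{i}a}$ and $\mathbb T=\mathbb R/\mathbb Z$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Logarithms without a base are natural, and information is measured in nats.

\subsection{Signal Model}

The receiver observes
\begin{equation}
x_t=u_t+z_t,\qquad t=1,\ldots,N,
\end{equation}
where the $z_t$ are i.i.d.\ $\CN(0,1)$ and independent of the signal $u$. As in \cite{rr}, the noise level is known. The null hypothesis is $u=0$, and $\E_0$ denotes expectation under it.

For $0\le w\le1$ and $\rho>0$, let $\cS(w,\rho)$ be the class of stationary, circularly symmetric Gaussian signals whose spectral measure gives mass at least $\rho$ to some closed arc of $\mathbb T$ of length $w$. Let $\cF(w,\rho)\subset\cS(w,\rho)$ be the \emph{flat} signals, whose spectral measure has total mass $\rho$ and is uniform on such an arc. Thus $\rho$ is the SNR per sample, and $\gamma=\rho/w$ is the in-band SNR.

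With a flat signal, the observations have spectral density $1+\gamma$ on an unknown interval and $1$ elsewhere. This is the model of \cite{rr} in continuous frequency. The case $w=0$ is a tone with Rayleigh amplitude.

\subsection{Finite-Memory Detectors}

A detector with $M\ge1$ bits has a fixed initial state $W_0$ and updates
\begin{equation}\label{eq:state}
W_t=f_t(W_{t-1},x_t,\omega_t)\in\{0,1\}^M .
\end{equation}
The $f_t$ are arbitrary measurable maps, the $\omega_t$ are independent random seeds, and the decision is a function of $W_N$. Every digital receiver that reads its input once has this form, with $M$ counting all of its sample buffers and accumulators. Fixed coefficients, such as filter taps or network weights, are free.

A detector is \emph{reliable} for a class $\mathcal C$ if its false alarm probability satisfies $\PFA\le0.1$ and its missed detection probability satisfies $\PMD\le0.1$ for every signal in $\mathcal C$. Let $N^*(\mathcal C,M)$ be the least $N$ for which a reliable detector with $M$ bits exists.

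\subsection{Unknown Bandwidth}

A \emph{sensitivity profile} is a sequence $\brho=(\rho_0,\ldots,\rho_J)$ with
\begin{equation}
\infty\ge\rho_0\ge\cdots\ge\rho_J,\qquad 2^{-J-1}<\rho_J\le2^{-J}.
\end{equation}
It asks that power $\rho_j$ be detected at bandwidth $2^{-j}$. An infinite entry imposes no requirement. Accordingly,
\[
\cS(\brho)=\bigcup_{j}\cS(2^{-j},\rho_j),\qquad
\cF(\brho)=\bigcup_{j}\cF(2^{-j},\rho_j).
\]
Monotonicity is natural because $\cS(w,\rho)$ grows with $w$. The profile ends at an octave whose in-band SNR is about $0$~dB. The last class contains all narrower signals of power $\rho_J$, and Theorem~\ref{thm:single} shows that they are no easier to detect.

\section{Optimal Sensing Time}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For a sensitivity profile $\brho$, define
\begin{equation}\label{eq:law}
\cN(\brho,M)=\max_{0\le j\le J}\frac{(j+1)2^{-j}}{\rho_j^2}
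+\frac1M\sum_{j=0}^J\frac1{\rho_j^2}.
\end{equation}
There is an absolute constant $C_0$ such that:

(a) $N^*(\cF(\brho),M)\gtrsim\cN(\brho,M)$ for every $M\ge1$;

(b) $N^*(\cS(\brho),M)\lesssim\cN(\brho,M)$ for $M\ge C_0(J+1)^4$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The second term in \eqref{eq:law} says that every reliable receiver obeys
\begin{equation}
\sum_j\rho_j^{-2}\lesssim NM .
\end{equation}
As with Kraft's inequality, the budget can be divided freely. Every profile that fits within it and meets the statistical constraint is achievable, up to constants and the overhead in (b).

\subsection{Comparison to a Known Bandwidth}

\begin{theorem}\label{thm:single}
Let $0\le w\le1$, $0<\rho\le1$ and $\bar w=\max\{w,\rho\}$. If $M\ge C_0\log_2^4(2/\rho)$, then both $N^*(\cF(w,\rho),M)$ and $N^*(\cS(w,\rho),M)$ are of order
\begin{equation}\label{eq:single}
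\frac1{\rho^2}\left[\bar w\log\frac2{\bar w}+\frac1M\log\frac{2\bar w}{\rho}\right].
\end{equation}
The lower bound holds for every $M\ge1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Approaching the unconstrained sensing time therefore takes on the order of $\log(2\bar w/\rho)/(\bar w\log(2/\bar w))$ bits. This is nearly linear in the number $1/\bar w$ of candidate bands. The next result isolates the additional cost of not knowing $w$.

\begin{corollary}\label{cor:price}
Let $M\ge C_0(J+1)^4$, and let $N_1$ be the maximum of $N^*(\cS(2^{-j},\rho_j),M)$ over the finite entries of $\brho$. Then
\begin{equation}\label{eq:price}
N^*(\cS(\brho),M)\lesssim N_1\log(J+2).
\end{equation}
If also $M\le2^{J/2}/(J+1)$, there is a profile for which the two sides of \eqref{eq:price} have the same order.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

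Since $J$ is within one of $\log_2(1/\rho_J)$, this price is doubly logarithmic in the SNR. It disappears as $M\to\infty$, because the first term of \eqref{eq:law} is a maximum over the octaves.

\subsection{General Waveforms}

\begin{theorem}\label{thm:any}
Let $0<\rho\le1$, and let $(v_t)$ be any complex random process with $\E\exp(|v_t|^2/(2\rho))\le2$ for all $t$. Every detector that is reliable for the signals $u_t=e(\theta t)v_t$, $\theta\in\mathbb T$, satisfies
\begin{equation}
N\gtrsim\frac{\log(2/\rho)}{\rho}+\frac1{M\rho^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:any}.
\end{proof}

The hypothesis covers every circular Gaussian process of power $\rho$. It also covers every modulation with peak power at most $\rho$, including a deterministic waveform known to the receiver. Theorem~\ref{thm:single} with $w=0$ shows that the bound cannot be improved in general.

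\section{Lower Bounds}\label{sec:lower}

\subsection{Statistical Limit}

The first bound is a standard second moment estimate and does not involve memory.

\begin{lemma}\label{lem:stat}
If $\rho\le w/2$, a detector reliable for $\cF(w,\rho)$ has $N\ge\frac34w\rho^{-2}\log(1+1/w)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\subsection{Reduction to Blocks}

Fix a detector. Extend time to $\mathbb Z$ by setting $W_t=W_0$ for $t<0$ and $W_t=W_N$ for $t>N$. A \emph{block} is an integer interval $(\tau-L,\tau]$. A \emph{tiling} consists of the blocks that meet $[1,N]$ and have $\tau$ in a given residue class modulo $L$. Let $U_\theta$ be the diagonal matrix with entries $e(\theta t)$, and let
\[
\phi(y)=\begin{cases}y^2,&|y|\le1,\\2|y|-1,&|y|>1.\end{cases}
\]

Let $F$ be a real function of the samples in a block. It may also depend on a random parameter $v$ that is independent of the noise and the seeds. Define
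\begin{equation}\label{eq:Phi}
\Phi_\tau(F)=\int_{\mathbb T}\E_v\E_0\,\phi\big(\E_0[F(U_\theta^*x)\mid W_{\tau-L},W_\tau]\big)\,d\theta,
\end{equation}
where $v$ is held fixed in the inner expectations. The function $\phi$ is convex, vanishes at $0$, and satisfies $\phi(ay)\le a^2\phi(y)$ for $a\ge1$. Hence
\begin{equation}\label{eq:split}
\Phi_\tau\Big(\sum_iF_i\Big)\le\sum_i\frac{\Phi_\tau(F_i)}{p_i}
\quad\text{if }p_i>0,\ \sum_ip_i\le1 .
\end{equation}

\begin{lemma}\label{lem:chain}
Let $\theta$ be uniform on $\mathbb T$ and independent of $v$. Suppose that, given $(\theta,v)$, the blocks of a tiling are independent, with likelihood ratios $\Lambda_\tau(U_\theta^*x)$ relative to noise, where $\Lambda_\tau$ depends on $v$ but not on $\theta$. If $\PFA\le0.1$ and the average of $\PMD$ over $(\theta,v)$ is at most $0.1$, then
\[
\sum_\tau\Phi_\tau(\Lambda_\tau-1)\ge0.3 .
\]
\end{lemma}
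\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

To apply this lemma to flat signals, we need a parameter $v$ that carries all the dependence between blocks but has little energy in each. Let $R$ be the covariance matrix of the flat signal centered at frequency $0$. Then $R_{tt}=\rho$ and
\begin{equation}\label{eq:sinc}
R_{st}=\gamma\,\frac{\sin\pi w(s-t)}{\pi(s-t)},\qquad s\ne t .
\end{equation}
For a set $\cB$ of times, $R_\cB$ denotes the principal submatrix on $\cB$.

\begin{lemma}\label{lem:decouple}
Suppose that $\rho L\ge1$ and $\delta:=\rho\sqrt{L/w}\le1/2$. For every tiling there is a matrix $V\succeq0$ such that $R-V$ is block diagonal and, for each time $t$ and block $\cB$,
\[
V_{tt}\le3\rho,\qquad \tr V_\cB\le5\delta,\qquad \|R_\cB\|_F\le\delta .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:decouple}.
\end{proof}

The matrix $R-V$ need not be positive semidefinite. For small $\delta$ the noise compensates for this, so that $I+R-V$ is a covariance matrix.

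\subsection{What the State Can Retain}

Let $\partial_t$ and $\bar\partial_t$ be the Wirtinger derivatives in $x_t$ and $\bar x_t$. For a function $G$ of a block, possibly depending on $v$, put
\[
\Omega_s=\sum_{\mathsf D}\E_v|\E_0\mathsf D_sG|^2,\qquad
\Omega_{st}=\sum_{\mathsf D,\mathsf D'}\E_v\E_0|\mathsf D_s\mathsf D'_tG|^2,
\]
where $\mathsf D,\mathsf D'\in\{\partial,\bar\partial\}$. Also put $(\OU G)(x)=\E_{x'}G((x+x')/\sqrt2)$, with $x'\sim\CN(0,I)$.

\begin{lemma}\label{lem:retain}
Let $G$ be real and smooth, with $\E_0G=0$ for each $v$. Suppose that $G$ and its first two derivatives are square integrable. Then
\begin{equation}\label{eq:retain}
\Phi_\tau(\OU G)\le5M\Big(\max_s\Omega_s+\sum_t\max_{s\le t}\Omega_{st}\Big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:retain}.
\end{proof}

With unlimited memory, each maximum over $s$ in \eqref{eq:retain} would be a sum. The lemma says that, on average over the carrier, a new sample can be combined with only about $M$ earlier ones.

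For the leading, quadratic term of the likelihood ratio we need a finer bound. For an interval $\cB$, let $Q_\cB=x_\cB^*R_\cB x_\cB-\rho|\cB|$. All information quantities below are computed under the null hypothesis.

\begin{lemma}\label{lem:quad}
If $\cB\subset(\tau-L,\tau]$ and $\rho|\cB|\ge1$, then
\[
\Phi_\tau(Q_\cB)\le4\rho^2|\cB|\,I(x_\cB;W_{\tau-L},W_\tau).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:retain}.
\end{proof}

\subsection{Memory Across Time Scales}

Let $\xi_t=(x_t,\omega_t)$. For $i\ge0$, the information that $W_\tau$ holds about inputs of age between $2^i$ and $2^{i+1}$ is
\begin{equation}\label{eq:iota}
\iota_{\tau,i}=H(W_\tau\mid\xi_{\le\tau-2^{i+1}})-H(W_\tau\mid\xi_{\le\tau-2^i}).
\end{equation}
These numbers are nonnegative, and their sum over $i$ telescopes to at most $M$. Therefore the averages
\[
\Gamma_k=\frac1{2N}\sum_{\tau=1}^{2N}\sum_{0\le i<k}2^{(i-k)/2}\iota_{\tau,i}
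\]
satisfy
\begin{equation}\label{eq:budget}
\sum_k\Gamma_k\le3M .
\end{equation}

\begin{lemma}\label{lem:scale}
There is an absolute constant $\delta_0>0$ with the following property. Suppose the detector is reliable for $\cF(w,\rho)$, and $L=2^k$ satisfies $\rho L\ge1$ and $\delta:=\rho\sqrt{L/w}\le\delta_0$. Then
\begin{equation}\label{eq:scale}
\frac1{N\rho^2}\lesssim\Gamma_k+M\Big(\delta+\frac1{\rho L}\Big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scale}.
\end{proof}

Up to summable errors, the detector must devote on the order of $1/(N\rho^2)$ bits to every octave of ages between $1/\rho$ and $w/\rho^2$. The numbers $\Gamma_k$ depend only on how the detector behaves in noise. The demands of all bandwidths are thus charged to the same budget \eqref{eq:budget}.

\section{Memory-Efficient Swept Search}\label{sec:upper}

\subsection{Windows and Bins}

We first build a detector for $\cS(1/K,\rho)$, where $K=2^j$ and $\gamma=K\rho\le1$. A power of two $P\le K$ sets the tradeoff between time and memory. The spectrum is divided into $d=K/P$ \emph{windows} of $P$ bins each, and time is divided into \emph{frames} of $K$ samples.

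Number the samples of a frame $1,\ldots,K$. For window $q\in\{0,\ldots,d-1\}$, the decimated samples and the bin outputs are
\begin{align}
y_n&=\frac1{\sqrt d}\sum_{t=(n-1)d+1}^{nd}x_t\,e(-qt/d),&&1\le n\le P,\label{eq:dec}\\
Y_k&=\frac1{\sqrt P}\sum_{n=1}^Py_n\,e(-kn/P),&&0\le k<P .\label{eq:dft}
\end{align}

\subsection{Successive Elimination}

Dwelling on each window until all of its bins are rejected would lose a factor $\log K$. Instead, a new window is opened at regular intervals, while older windows continue to examine their few surviving bins. For a large absolute constant $A$, set
\begin{gather*}
\nu=\log_2(2/\rho),\qquad \epsilon=10^{-6}\gamma,\qquad T=\lceil A/\epsilon^2\rceil,\\
r_*=\lceil\log_2(j+1)\rceil,\qquad \beta_r=2^{-2^r},\\
P_r=\lceil2\beta_rP+\nu\rceil,\qquad \Delta_r=\epsilon\beta_r/100 .
\end{gather*}
An \emph{epoch} consists of $T$ frames. Window $q$ starts Algorithm~\ref{alg} at the beginning of epoch $q+1$. The detector declares a signal if any window raises an alarm.

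\begin{algorithm}[t]
\caption{Search of One Window}\label{alg}
\begin{algorithmic}[1]
\State $\cL\gets\{0,\ldots,P-1\}$
\For{$r=0,\ldots,r_*$}
 \State $\widehat X_k\gets0$ for $k\in\cL$
 \For{each of the next $2^rT$ frames}
  \State $\widehat Y_k\gets0$ for $k\in\cL$
  \For{$n=1,\ldots,P$}
   \State Accumulate \eqref{eq:dec}, rounding each normalized term to step $\epsilon/(8K)$
   \State Randomly round to step $\Delta_r$ and buffer the result
   \If{the buffer holds $P_r$ values or $n=P$}
    \State For $k\in\cL$, add to $\widehat Y_k$ the buffer's part of \eqref{eq:dft}, rounded to step $\Delta_r$
    \State Empty the buffer
   \EndIf
  \EndFor
  \State For $k\in\cL$, add to $\widehat X_k$ the value $|\widehat Y_k|^2$, rounded to step $\Delta_r^2$
 \EndFor
 \State $\cL\gets\{k\in\cL:\widehat X_k\ge2^rT(1+2\epsilon)^2\}$
 \State Raise an alarm and stop if $|\cL|>P_{r+1}$
\EndFor
\State Raise an alarm if $\cL\ne\emptyset$
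\end{algorithmic}
\end{algorithm}

Rounding acts separately on real and imaginary parts. Random rounding independently selects one of the two neighboring multiples of the step, so that the error has mean zero.

A window also raises an alarm and stops on \emph{overflow}. This occurs if the accumulator for \eqref{eq:dec} exceeds $2^{C_1\nu}$ in modulus. It also occurs if the buffer, $\widehat Y$ or $\widehat X$, viewed as an integer vector in units of its step, has $\ell_1$ norm above
\begin{equation}\label{eq:cap}
P_r\big(2/(\gamma\beta_r)\big)^{C_1}.
\end{equation}
The absolute constant $C_1$ is chosen after $A$.

\subsection{Complexity}

\begin{lemma}\label{lem:alg}
The detector above has $\PFA\le2^{-j}/20$, and $\PMD\le0.1$ on $\cS(2^{-j},\rho)$. Its sensing time and memory satisfy
\[
N\lesssim\frac1{\rho^2}\Big(\frac1P+\frac{j+1}{2^j}\Big),\qquad
M\lesssim P\log\frac2\gamma+\nu^3 .
\]
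\end{lemma}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

For an unknown bandwidth, several copies run in parallel, one for each dyadic value taken by the profile.

\section{Conclusion}

We have determined, up to constants, the sensing time needed to detect a signal of unknown center frequency and bandwidth with $M$ bits of memory. It is the sum of a statistical term and a memory term, and the latter adds across bandwidth octaves. An averaged periodogram with sweeping and elimination is order optimal among all one-pass receivers.

The constants are large and have not been optimized. For $M<C_0(J+1)^4$ we have proved only the lower bound. Other open cases include an uncertain noise level, multiple antennas, and matching upper bounds for bursts with unknown starting times.

\appendices

\section{Proofs of Lemmas~\ref{lem:stat} and~\ref{lem:chain}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
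Restrict $R$ to $[1,N]$, let $R_\theta=U_\theta RU_\theta^*$, and let $\Lambda_\theta$ be the likelihood ratio of $\CN(0,I+R_\theta)$. Since $\|R\|\le\gamma\le1/2$, the eigenvalues of $R_\theta R_{\theta'}$ lie in $[0,1/4]$. A Gaussian integral gives
\[
\E_0\Lambda_\theta\Lambda_{\theta'}=\det(I-R_\theta R_{\theta'})^{-1}\le e^{4h(\theta-\theta')/3},
\]
where $h(\theta-\theta')=\tr(R_\theta R_{\theta'})$. Explicitly, $h(\theta)=\sum_{s,t}|R_{st}|^2e(\theta(s-t))$. By Parseval's identity, $0\le h\le\kappa:=N\rho^2/w$. Also $\int h=N\rho^2=\kappa w$.

By convexity of the exponential, the mixture over a uniform $\theta$ has $\chi^2$ divergence from noise at most $w(e^{4\kappa/3}-1)$. Reliability forces total variation distance at least $0.8$, and hence $\chi^2\ge4(0.8)^2\ge1$. Solving for $\kappa$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Fix $(\theta,v)$. The states at the block boundaries form a Markov chain under both hypotheses. The ratio of the transition probabilities is
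\[
\lambda_\tau=\E_0[\Lambda_\tau(U_\theta^*x)\mid W_{\tau-L},W_\tau],
\]
which has null mean one given the earlier boundary states. Let $\psi(a)=a/(1+a)$. For $a,\lambda\ge0$,
\begin{multline*}
\psi(a)+a\psi'(a)(\lambda-1)-\psi(a\lambda)\\
=\frac{a^2(\lambda-1)^2}{(1+a)^2(1+a\lambda)}
\le\frac{(\lambda-1)^2}{1+\lambda}\le\phi(\lambda-1).
\end{multline*}
Apply this with $\lambda=\lambda_\tau$ and $a$ the product of the earlier ratios. Taking expectations and summing gives
\[
\tfrac12-\E_0\psi\Big(\prod_\tau\lambda_\tau\Big)\le\sum_\tau\E_0\phi(\lambda_\tau-1).
\]
If $p_0$ and $p_1$ are the two laws of the chain, the expectation on the left equals
\[
\sum\frac{p_0p_1}{p_0+p_1}\le\sum\min\{p_0,p_1\}\le\PFA+\PMD(\theta,v).
\]
Averaging over $(\theta,v)$ completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:decouple}}\label{app:decouple}

We use Selberg's minorant \cite[Ch.~1]{montgomery}. For every arc $S\subset\mathbb T$ and integer $D\ge1$, there is a real trigonometric polynomial $p\le\mathbf 1_S$ of degree at most $D$ with $\int(\mathbf 1_S-p)=1/(D+1)$.

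Take $S=[-w/2,w/2]$ and $D=\lfloor\sqrt{L/w}\rfloor$. Then
\[
D\rho\le\delta,\qquad 2D\le L,\qquad \frac{\gamma}{D+1}\le\frac\delta L\le\rho .
\]
Let $V'$ be the Toeplitz matrix with spectral density $\gamma(\mathbf 1_S-p)$. It is positive semidefinite, has diagonal $\gamma/(D+1)$, and agrees with $R$ whenever $|s-t|>D$.

For each block boundary $\tau$, let $\sigma_t=1$ for $t\le\tau$ and $\sigma_t=-1$ for $t>\tau$. Define
\[
V^\tau_{st}=R_{st}+\sigma_s\sigma_tV'_{st},\qquad s,t\in(\tau-D,\tau+D],
\]
and set $V^\tau_{st}=0$ otherwise. This is a sum of two positive semidefinite matrices. The zones $(\tau-D,\tau+D]$ are disjoint. Put $V=V'+\sum_\tau V^\tau$.

Let $s$ and $t$ lie in different blocks. If they share a zone, then $\sigma_s\sigma_t=-1$, so $V_{st}=R_{st}$. Otherwise $|s-t|>D$, and $V_{st}=V'_{st}=R_{st}$. Hence $R-V$ is block diagonal.

The diagonal entries of $V^\tau$ are at most $2\rho$, and each block has $2D$ times lying in zones. Therefore $V_{tt}\le3\rho$ and
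\[
\tr V_\cB\le\frac{L\gamma}{D+1}+4D\rho\le5\delta .
\]
Finally, Parseval's identity gives $\|R_\cB\|_F^2\le L\gamma^2w=\delta^2$. \qed

\section{Proofs of Lemmas~\ref{lem:retain} and~\ref{lem:quad}}\label{app:retain}

\begin{proof}[Proof of Lemma~\ref{lem:retain}]
Condition on $W_{\tau-L}$, which is independent of the inputs in the block. Relabel the block as $1,\ldots,L$, so that it has a fixed initial state. The modulation factors become $e(\theta(t+t_0))$ for some integer $t_0$. Put
\[
\|F\|_\star^2=\int_{\mathbb T}\E_v\E_0\big|\E_0[F(U_\theta^*x)\mid W_L]\big|^2d\theta .
\]
This defines a seminorm dominated by the $L^2$ norm. Since $\phi(y)\le y^2$, it suffices to bound $\|\OU G\|_\star^2$.

\emph{Step 1: single samples.} For $s\le t$, let $\hat x_{s,t}=\E_0[x_s\mid W_t]$ and $a(s,t)=\E_0|\hat x_{s,t}|^2$. The estimate $\hat x_{s,t}$ has mean squared error $1-a(s,t)$. The Gaussian maximum entropy bound then gives $I(x_s;W_t)\ge-\log(1-a(s,t))\ge a(s,t)$. Because the samples are independent,
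\begin{equation}\label{eq:asum}
\sum_{s\le t}a(s,t)\le I(x_1,\ldots,x_t;W_t)\le M .
\end{equation}

\emph{Step 2: Hermite expansion.} The normalized complex Hermite polynomials $h_{p,q}$ form an orthonormal basis of $L^2(\CN(0,1))$ \cite{ito}. They satisfy $h_{0,0}=1$, $h_{1,0}=x$, $h_{0,1}=\bar x$, and
\[
\partial h_{p,q}=\sqrt p\,h_{p-1,q},\qquad \bar\partial h_{p,q}=\sqrt q\,h_{p,q-1}.
\]
Rotating $x$ multiplies $h_{p,q}$ by a phase, and $\OU h_{p,q}=2^{-(p+q)/2}h_{p,q}$.

Expand $G=\sum_\alpha g_\alpha h_\alpha$ in the product basis, where $\alpha_t=(p_t,q_t)$ and $|\alpha_t|=p_t+q_t$. Then $\Omega_s$ is the sum of the mean squared coefficients of $x_s$ and $\bar x_s$, and
\begin{align}
\Omega_{st}&=\textstyle\sum_\alpha|\alpha_s||\alpha_t|\,\E_v|g_\alpha|^2\qquad(s\ne t),\label{eq:Ost}\\
\Omega_{tt}&=\textstyle\sum_\alpha|\alpha_t|(|\alpha_t|-1)\,\E_v|g_\alpha|^2 .\label{eq:Ott}
\end{align}
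Split the part of $G$ of total degree $k\ge1$ as $G_k'+G_k''$. Here $G_k'$ contains the terms whose earliest nonzero entry $\alpha_s$ has $|\alpha_s|=1$. By the triangle and Cauchy--Schwarz inequalities and \eqref{eq:Ott},
\begin{align}
\|\OU G\|_\star^2&\le\sum_{k\ge1}\|G_k'+G_k''\|_\star^2\nonumber\\
&\le2\sum_{k\ge1}\|G_k'\|_\star^2+\sum_t\Omega_{tt}.\label{eq:degsum}
\end{align}

\emph{Step 3: replacing the earliest sample.} Let $t(\alpha)$ be the earliest time at which $\alpha$ is nonzero, with $t(0)=L+1$. Factoring out the earliest sample of each term gives
\[
G_k'=\sum_{\alpha}h_\alpha(x)\sum_{s<t(\alpha)}(b_{s\alpha}x_s+c_{s\alpha}\bar x_s),
\]
where $\alpha$ now ranges over indices of total degree $k-1$.

Fix $\alpha$ and write $t=t(\alpha)$. Both $h_\alpha(x)$ and $W_L$ are functions of $W_{t-1}$ and $\xi_t,\ldots,\xi_L$. These inputs are independent of $(x_s,W_{t-1})$ for $s<t$. So replacing $x_s$ by $\hat x_{s,t-1}$ does not change the conditional expectation given $W_L$. Consequently,
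\[
\E_0[G_k'(U_\theta^*x)\mid W_L]=\E_0\Big[\sum_\alpha \ell_\alpha h_\alpha(x)\Bigm|W_L\Big],
\]
where, up to a nonrandom factor of modulus one, $\ell_\alpha$ equals
\[
\sum_{s<t}\Big(b_{s\alpha}e(-\theta(s+t_0))\hat x_{s,t-1}
+c_{s\alpha}e(\theta(s+t_0))\overline{\hat x_{s,t-1}}\Big).
\]

\emph{Step 4: orthogonality.} Let $\alpha\ne\alpha'$ have the same total degree, with $t=t(\alpha)\ge t(\alpha')$. They must differ at some time at or after $t$. Otherwise $\alpha'$ would have all of its degree at those times and would equal $\alpha$. Conditioning on $\xi_1,\ldots,\xi_{t-1}$ fixes $\ell_\alpha$ and $\ell_{\alpha'}$, and shows that $\ell_\alpha h_\alpha$ and $\ell_{\alpha'}h_{\alpha'}$ are orthogonal. The same conditioning gives $\E_0|\ell_\alpha h_\alpha|^2=\E_0|\ell_\alpha|^2$.

Conditional expectation contracts $L^2$. Applying Parseval's identity in $\theta$ separately to the $b$ and $c$ parts of $\ell_\alpha$, we obtain
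\[
\|G_k'\|_\star^2\le2\sum_\alpha\sum_{s<t(\alpha)}
\E_v\big(|b_{s\alpha}|^2+|c_{s\alpha}|^2\big)\,a(s,t(\alpha)-1).
\]
Sum over $k$ and group the terms by $s$ and $t=t(\alpha)$. By \eqref{eq:Ost},
\[
\sum_k\|G_k'\|_\star^2\le2\sum_s\Omega_s\,a(s,L)+2\sum_{s<t\le L}\Omega_{st}\,a(s,t-1).
\]
Combining this with \eqref{eq:asum}, \eqref{eq:degsum} and $M\ge1$ proves \eqref{eq:retain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Let $n=|\cB|$. Fix a value of $(W_{\tau-L},W_\tau)$. Let $\mu$ be the conditional law of $x_\cB$, and let $\mathcal D$ be its Kullback--Leibler divergence from $\CN(0,I)$. Set $y(\theta)=\E_\mu Q_\cB(U_\theta^*x)$ and $f=\phi'(y)$. Then $|f|\le2$ and $\phi(y)=fy-f^2/4$.

Consider the Hermitian matrix $\Theta=\int f(\theta)U_\theta R_\cB U_\theta^*\,d\theta$. The matrices $U_\theta R_\cB U_\theta^*$ are positive semidefinite and integrate to $\rho I$, so $\|\Theta\|\le2\rho$. Each entry $\Theta_{st}$ is $R_{st}$ times the Fourier coefficient of $f$ at $t-s$, so $\|\Theta\|_F^2\le n\rho^2\int f^2$.

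Take $\lambda=1/(4n\rho^2)$. Then $\lambda\|\Theta\|\le1/2$, because $n\rho\ge1$. Diagonalizing $\Theta$ and using $-\log(1-a)-a\le a^2$ for $|a|\le1/2$ gives
\[
\log\E_0e^{\lambda(x^*\Theta x-\tr\Theta)}\le\lambda^2\|\Theta\|_F^2 .
\]
The variational inequality $\E_\mu g\le\mathcal D+\log\E_0e^g$ now yields
\[
\int fy=\E_\mu[x^*\Theta x-\tr\Theta]\le4n\rho^2\mathcal D+\frac14\int f^2 .
\]
Thus $\int\phi(y)\le4n\rho^2\mathcal D$. The average of $\mathcal D$ is the mutual information in the statement.
\end{proof}

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

The hypothesis gives $\E|v_t|^2\le2\rho$, $\E|v_t|^4\le8\rho^2$ and $\E|v_t|^8\lesssim\rho^4$.

\emph{First term.} Fix $v$ on $[1,N]$ and mix over a uniform $\theta$. The $\chi^2$ divergence from noise is $\int e^h-1$, where $h(\theta)=2\operatorname{Re}\sum_{t=1}^N|v_t|^2e(\theta t)$. We have $\int h=0$, $\int h^2=2\sum_t|v_t|^4$ and $e^h\le1+h+\frac12h^2e^{|h|}$. Hence
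\[
\chi^2\le e^{2\|v\|^2}\sum_t|v_t|^4 .
\]
With probability at least $1/2$, both $\|v\|^2\le8N\rho$ and $\sum_t|v_t|^4\le32N\rho^2$. The total variation distance averages at least $0.8$ over $v$, so it is at least $0.6$ for some such $v$. For that $v$ we have $\chi^2\ge1$, and therefore
\[
1/\rho\le32N\rho\,e^{16N\rho}\le e^{48N\rho}-1 .
\]
This proves $N\rho\gtrsim\log(2/\rho)$.

\emph{Second term.} We may assume $\rho\le1/16$, since otherwise the claim follows from $NM\ge1$. Take a tiling with $L=\lfloor1/(16\rho)\rfloor$, and set $v_t=0$ outside $[1,N]$. By the first part, the tiling has $O(N\rho)$ blocks. They are independent given $(\theta,v)$.

Restrict $v$ to one block. Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of $\CN(v,I)$ and $\CN(\sqrt2v,I)$. Then $\Lambda-1=\OU G$ with $G=\Lambda'-1$. Convexity gives $\E e^{8\|v\|^2}\le\max_t\E e^{8L|v_t|^2}\le2$. Direct differentiation and H\"older's inequality yield
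\begin{align*}
\Omega_s&=4\E|v_s|^2\lesssim\rho,\\
\Omega_{st}&=16\,\E\big[|v_s|^2|v_t|^2e^{4\|v\|^2}\big]\lesssim\rho^2 .
\end{align*}
By Lemma~\ref{lem:retain}, $\Phi_\tau(\Lambda-1)\lesssim M(\rho+L\rho^2)\lesssim M\rho$. Lemma~\ref{lem:chain} then gives $NM\rho^2\gtrsim1$. \qed

\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

Note that $\gamma\le\gamma\rho L=\delta^2$. For $\delta_0\le1/2$, Lemma~\ref{lem:stat} therefore applies and gives $N\ge L/(2\delta^2)\ge L$.

Fix a tiling, take $V$ from Lemma~\ref{lem:decouple}, and let $v\sim\CN(0,V)$ and $B=R-V$. Each block of $B$ has Frobenius norm at most $6\delta$, so $I+B\succ0$ for small $\delta_0$. Under the flat signal centered at $\theta$, the vector $U_\theta^*x$ has law $\CN(0,I+R)$. This is the mixture over $v$ of the laws $\CN(v,I+B)$, whose blocks are independent. So Lemma~\ref{lem:chain} applies.

From now on, restrict $x,v,R,V,B$ to the block $(\tau-L,\tau]$. Let $\Lambda$ be the likelihood ratio of $\CN(v,I+B)$, and let $Q=x^*Rx-\rho L$.

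\subsection{The Remainder}

We show that
\begin{equation}\label{eq:rem}
\Phi_\tau(\Lambda-1-Q)\lesssim M(\rho+\delta\rho^2L).
\end{equation}
Let $\Sigma=I+2B$, and let $\Lambda'$ be the likelihood ratio of $\CN(\sqrt2v,\Sigma)$. If $x$ has this law, then $(x+x')/\sqrt2$ has law $\CN(v,I+B)$. Since $\OU$ is self-adjoint, $\OU\Lambda'=\Lambda$. Also $\OU Q=Q/2$. Hence $\Lambda-1-Q=\OU G$ with
\[
G=\Lambda'-1-2Q .
\]
In this subsection $\E$ stands for $\E_v\E_0$.

Let $b_i$ be the eigenvalues of $2B$, and let $m_i$ be the coordinates of $\sqrt2v$ in its eigenbasis. For $p\in\{2,4\}$ and small $\delta_0$, a Gaussian integral gives
\[
\E_0(\Lambda')^p=\prod_i\frac{(1+b_i)^{1-p}}{1-(p-1)b_i}
\exp\frac{p(p-1)|m_i|^2}{1-(p-1)b_i}.
\]
The terms linear in $b_i$ cancel in the logarithm of the prefactor. The product is thus at most $\exp(C\delta^2+C\|v\|^2)$ for an absolute $C$. Moreover, $\E e^{C\|v\|^2}=\det(I-CV)^{-1}\le e^{10C\delta}$ for small $\delta_0$. It follows that
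\begin{equation}\label{eq:mom}
\E(\Lambda')^4\lesssim1,\qquad \E(\Lambda'-1)^2\lesssim\delta .
\end{equation}

Put $\Theta=I-\Sigma^{-1}=2\Sigma^{-1}B$ and $y=\Theta x+\sqrt2(I-\Theta)v$. Then $\bar\partial_s\Lambda'=y_s\Lambda'$, and
\begin{align*}
\bar\partial_t\bar\partial_sG&=y_sy_t\Lambda',\\
\partial_t\bar\partial_sG&=2R_{st}(\Lambda'-1)+(\Theta_{st}-2R_{st}+y_s\bar y_t)\Lambda' .
\end{align*}
The other two second derivatives are the conjugates of these.

Let $\kappa_s=(R^2)_{ss}+V_{ss}$. We have $R^2\preceq R$ and $V^2\preceq V$, so Lemma~\ref{lem:decouple} gives
\[
\kappa_s\le4\rho,\qquad\sum_s\kappa_s\le6\delta .
\]
The $s$-th columns of $B$ and $\Theta$ have squared norm $O(\kappa_s)$. Hence the Gaussian variable $y_s$ has variance $O(\kappa_s)$. The identity $\Theta-2R=-2V-2B\Theta$ gives $|\Theta_{st}-2R_{st}|\lesssim\sqrt{\kappa_s\kappa_t}$. By H\"older's inequality and \eqref{eq:mom},
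\[
\Omega_{st}\lesssim\delta\rho^2+\kappa_s\kappa_t,\qquad
\sum_t\max_s\Omega_{st}\lesssim\delta\rho^2L+\delta\rho .
\]
Finally, $\E_0\bar\partial_sG=\E_0[x_sG]=\sqrt2v_s$, so $\Omega_s=4V_{ss}\le12\rho$. Lemma~\ref{lem:retain} now gives \eqref{eq:rem}.

\subsection{The Quadratic Term}

Let $2^{i_0}$ be the least power of two that is at least $1/\rho$. Partition the block into the pieces
\[
\cB_i=(\tau-2^{i+1},\tau-2^i],\quad i_0\le i<k,
\]
and the last piece $\cB_*=(\tau-2^{i_0},\tau]$. Write
\[
Q=\sum_iQ_{\cB_i}+Q_{\cB_*}+Q_\times,
\]
where $Q_\times$ contains the products of samples from different pieces.

Let $\xi_{<\cB}$ denote the inputs preceding a piece $\cB$. They determine $W_{\tau-L}$ and are independent of $\xi_\cB$. Therefore
\[
I(x_\cB;W_{\tau-L},W_\tau)\le I(\xi_\cB;W_\tau\mid\xi_{<\cB}).
\]
The right side is at most $M$, and it equals $\iota_{\tau,i}$ for $\cB=\cB_i$. Lemma~\ref{lem:quad} gives $\Phi_\tau(Q_{\cB_*})\le8\rho M$. Together with \eqref{eq:split} for $p_i=2^{(i-k)/2}/3$, it also gives
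\[
\Phi_\tau\Big(\sum_iQ_{\cB_i}\Big)\le12\rho^2L\sum_{i<k}2^{(i-k)/2}\iota_{\tau,i}.
\]

For $Q_\times$, apply Lemma~\ref{lem:retain} to $G=2Q_\times$. Here $\Omega_s=0$. Also $\Omega_{st}=8|R_{st}|^2$ when $s$ and $t$ lie in different pieces, and $\Omega_{st}=0$ otherwise. By \eqref{eq:sinc}, each piece after the first contributes at most
\[
8\sum_{n\ge1}\min\{\rho^2,\gamma^2/n^2\}\le16\rho\gamma
\]
to $\sum_t\max_{s\le t}\Omega_{st}$. There are $k-i_0\le\rho L$ such pieces. Hence $\Phi_\tau(Q_\times)\lesssim M\gamma\rho^2L\le M\delta\rho^2L$.

\subsection{Summation Over Blocks}

Combining these estimates with \eqref{eq:rem} by means of \eqref{eq:split}, we get
\[
\frac{\Phi_\tau(\Lambda-1)}{\rho^2L}\lesssim
\sum_{i<k}2^{(i-k)/2}\iota_{\tau,i}+M\Big(\delta+\frac1{\rho L}\Big).
\]
Add the conclusions of Lemma~\ref{lem:chain} over the $L$ tilings. Each $\tau\in[1,N+L-1]\subset[1,2N]$ occurs once. Thus
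\[
L\lesssim N\rho^2L\Big[\Gamma_k+M\Big(\delta+\frac1{\rho L}\Big)\Big],
\]
which is \eqref{eq:scale}. \qed

\section{Proof of Lemma~\ref{lem:alg}}\label{app:alg}

We use two standard facts.

(i) If $z\sim\CN(0,I)$ and $f$ is $1$-Lipschitz, then $\operatorname{Var}f(z)\le1/2$ and $\Prb(\pm(f(z)-\E f(z))\ge a)\le e^{-a^2}$ \cite{blm}.

(ii) For a stationary sequence of events of probability $p$, the probability that some initial segment contains more than a fraction $a$ of occurrences is at most $p/a$. This is Wiener's maximal ergodic inequality \cite{durrett}.

\subsection{Time and Memory}

Note that $j+1\le\nu$ and $j+1\le2^{r_*}\le2(j+1)$. The search ends within $d+4(j+1)$ epochs. Each epoch has $KT\lesssim1/(K\rho^2)$ samples, which gives the bound on $N$.

For $U\ge1$, at most $(2e(1+U))^n$ vectors of $\mathbb Z^n$ have $\ell_1$ norm at most $nU$. In round $r$, each of the three arrays has at most $2P_r$ integer entries and obeys \eqref{eq:cap}. The list $\cL$ is described by at most $P_r$ gaps, whose sum is at most $P\le P_r/\beta_r$. A window in round $r$ therefore needs
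\[
O\big(P_r(\log(2/\gamma)+2^r)+\nu\big)
\]
bits. At most $2^r$ windows are in round $r$ at any time. Since $P_r\lesssim\beta_rP+\nu$ and $\sum_r4^r\beta_r<\infty$, summing over $r\le r_*$ gives $M\lesssim P\log(2/\gamma)+\nu^3$.

\subsection{Rounding Errors}

For the analysis, let every window run through all of its rounds with unbounded registers. This agrees with the detector until the first alarm.

Fix a window and a round $r$. Let $Z_k$ be the root mean square of the exact outputs $Y_k$ over the $2^rT$ frames. Let $\zeta_k$ be the same quantity computed from the random rounding errors alone. These errors have squared modulus at most $2\Delta_r^2$. Given the input, they are independent and have mean zero. Hence
\[
\sum_k\zeta_k^2\le2P\Delta_r^2,\qquad \E\zeta_k^2\le2\Delta_r^2 .
\]
Call bin $k$ \emph{corrupted} if $\zeta_k>\epsilon/2$. At most $\beta_{r+1}P/1000$ bins are corrupted. A given bin is corrupted with probability at most $\beta_{r+1}/1000$.

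Rounding in \eqref{eq:dec} changes each $Y_k$ by at most $\epsilon/8$. The buffer is emptied at most $1/\beta_r$ times per frame, which adds an error of at most $\epsilon/100$. Rounding the powers changes the root mean square by at most $\Delta_r$. So every uncorrupted bin in $\cL$ satisfies
\begin{equation}\label{eq:round}
\Big|\sqrt{\widehat X_k/(2^rT)}-Z_k\Big|\le\epsilon .
\end{equation}

\subsection{False Alarm Probability}

Under the null hypothesis, the outputs $Y_k$ of one window are i.i.d.\ $\CN(0,1)$ across bins and frames. By (i), the events $Z_k\ge1+\epsilon$ have probability $p_r\le e^{-A2^r}$, and they are independent across $k$. By \eqref{eq:round}, a surviving bin is either corrupted or has $Z_k\ge1+\epsilon$.

If $|\cL|>P_{r+1}$, then at least $b=\beta_{r+1}P+\nu$ of these events occur. For $A\ge5$, the Chernoff bound gives probability at most
\[
(ePp_r/b)^b\le(ep_r/\beta_{r+1})^b\le e^{-A\nu/2}.
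\]
In the last round no bin is corrupted, since $\beta_{r_*+1}P<1$. The probability that any window has a final survivor is therefore at most $2^je^{-A(j+1)}$.

It remains to consider overflow. An exact partial sum of \eqref{eq:dec} exceeds $\sqrt{A\nu}$ in modulus with probability at most $e^{-A\nu}$. By (i), the same bound holds for the event that a frame has $\|y\|>\sqrt P+\sqrt{A\nu}$. Suppose that none of these events occurs. Then the buffer has squared Euclidean norm $O(AP_r/\beta_r)$. By Parseval's identity, so does $\widehat Y$. The array $\widehat X$ has $\ell_1$ norm $O(2^rTAP_r/\beta_r)$. By the Cauchy--Schwarz inequality, there is no overflow once $C_1$ is large enough in terms of $A$.

The number of rounds, frames and partial sums, over all windows, is at most $A2^{C\nu}$ with $C$ independent of $A$. Thus, for large $A$,
\[
\PFA\le A2^{C\nu}e^{-A\nu/2}+2^je^{-A(j+1)}\le2^{-j}/20 .
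\]

\subsection{Probability of Missed Detection}

Let $g_n(a)=|\sum_{t=1}^ne(at)|^2/n$. If $a$ is within $1/(2n)$ of an integer, then $g_n(a)\ge4n/\pi^2$. Bin $k$ of window $q$ has power gain
\[
g_d(\theta-q/d)\,g_P(d\theta-k/P)
\]
at frequency $\theta$. Choose $q/d$ nearest to $\theta$ and $k/P$ nearest to $d\theta$ in $\mathbb T$, rounding ties upward. The gain is then at least $16K/\pi^4\ge K/7$. As $\theta$ ranges over an arc of length $1/K$, at most four pairs $(q,k)$ are chosen. Hence, for any signal in $\cS(1/K,\rho)$, some bin has expected signal energy at least $\gamma/28$ per frame. Fix this bin.

Let $\mathcal E$ be its signal energy in one epoch. This is a nonnegative combination of independent unit exponentials, so $\E e^{-\lambda\mathcal E}\le(1+\lambda\E\mathcal E)^{-1}$ for $\lambda>0$. Taking $\lambda=1/(a\E\mathcal E)$ gives $\Prb(\mathcal E\le a\E\mathcal E)\le ea$.

Call an epoch \emph{weak} if $\mathcal E<20\epsilon T$. This has probability at most $560e\cdot10^{-6}<0.002$. The epochs form a stationary sequence. By (ii), with probability at least $0.99$, at most a quarter of every initial segment of the window's epochs is weak. Round $r$ occupies its epochs $2^r,\ldots,2^{r+1}-1$, so at most half of these are weak. On this event, for every $r$, the signal energy in the $n=2^rT$ frames of round $r$ is at least $10\epsilon n$.

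Condition on such a signal. The variable $\sqrt nZ_k$ is a $1$-Lipschitz function of the noise in the bin. By (i), its mean is at least
\[
\sqrt{n+10\epsilon n-1/2}\ge(1+4\epsilon)\sqrt n,
\]
and $\Prb(Z_k<1+3\epsilon)\le e^{-\epsilon^2n}\le e^{-A2^r}$. By \eqref{eq:round}, the bin survives the round if it is uncorrupted and $Z_k\ge1+3\epsilon$. If it survives all rounds, an alarm is raised. Thus, for $A\ge5$,
\[
\PMD\le0.01+\sum_{r\ge0}\big(e^{-A2^r}+\beta_{r+1}/1000\big)\le0.1 .
\]
This completes the proof. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:single} and Corollary~\ref{cor:price}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Theorem~\ref{thm:any}, applied to $\cF(2^{-J},\rho_J)$, gives
\begin{equation}\label{eq:last}
N\gtrsim(J+1)2^J,\qquad NM\gtrsim4^J .
\end{equation}
If $\rho_j\le2^{-j-1}$, then Lemma~\ref{lem:stat} gives $(j+1)2^{-j}\rho_j^{-2}\lesssim N$. Otherwise this quantity is at most $4(J+1)2^J\lesssim N$. This proves the bound for the first term of \eqref{eq:law}.

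For the second term, write $n=J-j$. Fix an absolute constant $n_0\ge4$ with $2^{-n_0/8}\le\delta_0$. Call $j$ \emph{regular} if $n\ge n_0$ and $\rho_j\le2^{-J+n/8}$. The other indices satisfy
\begin{equation}\label{eq:irregular}
\sum_{j\text{ not regular}}\rho_j^{-2}\le n_04^{J+1}+4^J\sum_{n\ge0}2^{-n/4}\lesssim4^J,
\end{equation}
which is $O(NM)$ by \eqref{eq:last}.

For regular $j$, take $w=2^{-j}$ and $L=2^k$ with $k=J+\lfloor n/2\rfloor$. Then
\[
\rho_jL\ge2^{n/2-2}\ge1,\qquad \delta^2=\rho_j^2L2^j\le2^{-n/4}.
\]
Lemma~\ref{lem:scale} applies and gives
\[
\frac1{N\rho_j^2}\lesssim\Gamma_{J+\lfloor n/2\rfloor}+M2^{-n/8}.
\]
Each $k$ is used at most twice. Summing over the regular $j$ and using \eqref{eq:budget} bounds their contribution to $\sum_j\rho_j^{-2}$ by $O(NM)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Replace each $\rho_j$ by the largest power of two not exceeding $\min\{\rho_j,2^{-j}\}$. This preserves monotonicity and enlarges the class. The new $\rho_j^{-2}$ is at most four times the old value of $\rho_j^{-2}+4^j$. Comparing the terms $4^j$ with the entry $j=J$ shows that $\cN$ grows by at most a constant factor. Now $2^{-J-1}\le\rho_j\le2^{-j}$.

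Let $\mathcal J$ contain the least index $j$ for each distinct value of $\rho_j$. It suffices to detect $\cS(2^{-j},\rho_j)$ for $j\in\mathcal J$. Set $N_0=C_2\cN(\brho,M)$ for a large constant $C_2\ge1$. Let $P^{(j)}$ be the least power of two that is at least $\max\{1,\rho_j^{-2}/N_0\}$. The first term of \eqref{eq:law} ensures that $P^{(j)}\le2^j$.

Run the detectors of Lemma~\ref{lem:alg} with $P=P^{(j)}$, $j\in\mathcal J$, in parallel. Declare a signal if any of them does. Each stops within $O(N_0)$ samples. The combined detector has $\PMD\le0.1$ and $\PFA\le\sum_j2^{-j}/20\le0.1$.

For the $j$-th detector, $\log_2(2/\gamma)\le J-j+2$, $\nu\le J+2$ and $P^{(j)}\le1+2\rho_j^{-2}/N_0$. The total memory is therefore at most a constant times
\[
(J+1)^4+\frac1{N_0}\sum_{j\in\mathcal J}\frac{J-j+1}{\rho_j^2}.
\]
The values $\rho_j^{-2}$, $j\in\mathcal J$, are distinct powers of four, so
\[
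\sum_{j\in\mathcal J}\frac{J-j+1}{\rho_j^2}
=\sum_{i=0}^J\sum_{\substack{j\in\mathcal J\\ j\le i}}\frac1{\rho_j^2}
\le\frac43\sum_{i=0}^J\frac1{\rho_i^2}\le\frac{4MN_0}{3C_2}.
\]
For large $C_2$ and $C_0$, the memory is at most $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
For the upper bound, let $J=\lfloor\log_2(1/\rho)\rfloor$ and $j_0=\lfloor\log_2(1/\bar w)\rfloor$. Apply Theorem~\ref{thm:main}(b) with $\rho_j=\infty$ for $j<j_0$ and $\rho_j=\rho$ for $j_0\le j\le J$.

For the lower bound, suppose first that $\rho\ge\delta_0^4w/4$. Then $\bar w\asymp\rho$, and Theorem~\ref{thm:any} gives \eqref{eq:single}. Otherwise $\bar w=w$ and $\gamma<\delta_0^4/4$. Lemma~\ref{lem:stat} gives the first term. For the second, sum \eqref{eq:scale} over all $k$ with
\[
1/\rho\le2^k\le\delta_0^2w/\rho^2 .
\]
There are at least $\log_2(\delta_0^2/\gamma)-1\ge\frac12\log_2(1/\gamma)$ such $k$. The terms $\delta$ and $1/(\rho L)$ form geometric sequences with bounded sums. By \eqref{eq:budget}, $\log(1/\gamma)\lesssim NM\rho^2$.
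\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
In the proof of Theorem~\ref{thm:main}(a), both \eqref{eq:last} and the bound on the first term of \eqref{eq:law} use one bandwidth at a time. They therefore hold with $N_1$ in place of $N$. For regular $j$, Theorem~\ref{thm:single} gives $\rho_j^{-2}\lesssim MN_1/(J-j+1)$. With \eqref{eq:irregular}, this shows that $\cN(\brho,M)\lesssim N_1\log(J+2)$. Theorem~\ref{thm:main}(b) then proves \eqref{eq:price}.

For sharpness, take $\rho_j=2^{-J}\sqrt{J-j+1}$ for $j\ge J/2$, and $\rho_j=\infty$ otherwise. The upper limit on $M$ makes all the statistical terms $O(4^J/M)$. Theorem~\ref{thm:single} gives $N^*(\cS(2^{-j},\rho_j),M)\asymp4^J/M$ for each $j\ge J/2$. Theorem~\ref{thm:main} gives
\[
N^*(\cS(\brho),M)\asymp\frac{4^J}M\sum_{0\le n\le J/2}\frac1{n+1}
\asymp N_1\log(J+2).\qedhere
\]
\end{proof}

\end{document}
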